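\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\calE}{\mathcal{E}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\sfA}{\mathsf{A}}
\newcommand{\sfH}{\mathsf{H}}
\newcommand{\sfI}{\mathsf{I}}
\newcommand{\sfP}{\mathsf{P}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bphi}{\bm{\phi}}
\newcommand{\bSig}{\bm{\Sigma}}
\newcommand{\tW}{\bm{\mathcal{W}}}
\newcommand{\tX}{\bm{\mathcal{X}}}
\newcommand{\proj}{\mathrm{proj}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\TUCB}{\texttt{TensorUCB}}

\title{A Short Proof of the Corrected TensorUCB Regret Bound\\ Using a Single Determinant}
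\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the regret bound of Id\'e, Murugesan, Bouneffouf and Abe for \TUCB, a tensor bandit algorithm for influence maximization. The bound cannot be proved from its three listed assumptions alone: we give a four-node instance that satisfies them and has linear regret. The original argument also takes for granted that the algorithm's confidence bounds are valid. With that premise made explicit, and with a misplaced approximation factor corrected, we give a short self-contained proof of the bound. All constants are preserved, and the number of users improves to the maximum out-degree. The proof compares each round's regret directly with the growth of one determinant. Counterexamples show that neither correction can be dropped.
\end{abstract}

\section{Introduction}

In online influence maximization (IM), an advertiser picks $K$ seed users of a social graph in each of $T$ rounds and learns from the responses of their followers. \TUCB\ \citep{ide2022} models the response on an edge by a rank-$R$ tensor acting on $D$ feature vectors of dimension at most $d$. It selects seeds by passing upper confidence bounds (UCB) to an $\eta$-approximation oracle.

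The main theorem of that paper states that, given the algorithm's predictive distribution and assumptions (A1)--(A3) below, the scaled regret satisfies
\begin{equation}\label{eq:claim}
R_T^\eta\le \frac{cB}{\eta}\,|\calV|\,DR\sqrt{TK\Lambda},
\qquad
\Lambda\triangleq\frac{d\ln\left(1+\frac{TK}{d\sigma^2}\right)}{\ln\left(1+\frac1{\sigma^2}\right)},
\end{equation}
with probability at least $1-\delta$, provided that the exploration constant obeys
\begin{equation}\label{eq:c}
c\ge DR\sqrt{K\Lambda}+\max_{l,r}\|\bw^{l,r}\|_2 .
\end{equation}
Here $\calV$ is the set of users, $B$ is a smoothness constant, $\sigma^2$ is the model's noise variance, and the $\bw^{l,r}$ are the tensor factors.

Our aim is a simpler proof. We must first say that \emph{the statement is false if read as an unconditional guarantee}, so we do not prove it in that form. Two corrections are needed. \emph{First}, validity of the confidence bounds has to be a hypothesis. The original proof uses it, and refers for support to lemmas on linear regression that do not apply to the tensor updates. \emph{Second}, the factor $1/\eta$ in the regret should multiply only the learner's reward, as it does in \citet{wen2017}.

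With these corrections we obtain Eq.~\eqref{eq:claim} with no loss in any constant. The original proof bounds the sum of all confidence widths by following $DR$ covariance matrices one sample at a time. We never bound that sum. Since probabilities lie in $[0,1]$ and $c\ge\sqrt K$, the suitably normalized error of an entire round is at most one, and can be charged directly to one determinant.

\section{Related work}

The relevant earlier work concerns IM bandits, potential inequalities, and approximate inference.

\paragraph{IM bandits}
The passage from regret to edge-level errors through optimism, monotonicity and smoothness is standard \citep{wen2017,wu2019}, and we use it as \citet{ide2022} do. For linear models, \citet{wen2017} prove the validity of their confidence bounds. The ratio of logarithms in $\Lambda$ already appears in \citet{wen2015}.

\paragraph{Potential inequalities}
Using a determinant as a potential and bounding it by a trace is the classical elliptical potential argument \citep{dani2008,abbasi2011}. \citet{carpentier2020} give another proof through eigenvalue inequalities. Closest to our argument is the round-wise determinant estimate of \citet{qin2014}, as corrected by \citet{oetomo2019}. They apply it with a ridge parameter at least as large as the batch size, whereas we enlarge the ridge parameter only in the analysis. \citet{takemura2021} handle batches by separating wide from narrow confidence intervals and using bounded rewards for the wide ones. These tools are not ours. Our contribution is an arrangement of them that yields Eq.~\eqref{eq:claim} with no such separation and no additive term.

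\paragraph{Approximate inference}
Approximate posteriors are known to be capable of causing linear regret \citep{phan2019,huang2024}. Proposition~\ref{prop:frozen} is an instance of this for the mean-field updates of \TUCB.

\section{Problem setting}

\subsection{Data model}

Let $(\calV,\calE)$ be a simple directed graph with maximum out-degree $\Delta$, where $1\le\Delta\le|\calV|-1$. In round $t$, each edge $e$ has a context tensor $\tX=\bphi_1\circ\cdots\circ\bphi_D$ with $\bphi_l\in\mathbb R^{d_l}$, and $d\triangleq\max_l d_l$. In the advertising model the first three modes describe the source user, the target user and the product, so $D\ge3$. The case $D=R=1$ is linear regression. The response is modeled by the inner product $(\tW,\tX)$, where $\tW=\sum_{r=1}^R\bw^{1,r}\circ\cdots\circ\bw^{D,r}$.

The true activation probabilities in round $t$ are $\sfP_t^*=[p^*_{t,e}]$. The learner selects a set $\calS_t$ of $K$ seeds and sees a binary response $y$ on each edge leaving $\calS_t$. These edges form a set $\calE_t$ with $|\calE_t|\le K\Delta$. We write $f(\calS,\sfP)\in[0,|\calV|]$ for the expected number of target users activated by $\calS$ under $\sfP$.

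\subsection{The TensorUCB algorithm}

For each $(l,r)$ the algorithm keeps a mean $\bar\bw^{l,r}$, a covariance $\bSig^{l,r}$ starting at the identity, and a vector $\bm b^{l,r}$ starting at zero. For a given context, put
\[
\beta^{l,r}\triangleq\prod_{l'\ne l}\bphi_{l'}^\top\bar\bw^{l',r},\qquad
\bv^{l,r}\triangleq\beta^{l,r}\bphi_l,\qquad
\bar u\triangleq\sum_{r}\prod_{l}\bphi_l^\top\bar\bw^{l,r}.
\]
Using the state at the start of round $t$, edge $e$ receives the score
\begin{equation}\label{eq:score}
p_{t,e}=\proj(\bar u+U_{t,e}),\qquad
U_{t,e}\triangleq c\sum_{l,r}\sqrt{(\bv^{l,r})^\top\bSig_t^{l,r}\bv^{l,r}},
\end{equation}
where $\proj:\mathbb R\to[0,1]$ is, for example, the sigmoid or clipping. Given $\sfP_t=[p_{t,e}]$, the oracle returns $\calS_t$ with $f(\calS_t,\sfP_t)\ge\eta\max_{|\calS|=K}f(\calS,\sfP_t)$. Each observed edge then contributes the update
\begin{equation}\label{eq:update}
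(\bSig^{l,r})^{-1}\leftarrow(\bSig^{l,r})^{-1}+\sigma^{-2}\bv^{l,r}(\bv^{l,r})^\top,\quad
\bm b^{l,r}\leftarrow\bm b^{l,r}+y^{l,r}\bv^{l,r},\quad
\bar\bw^{l,r}\leftarrow\sigma^{-2}\bSig^{l,r}\bm b^{l,r},
\end{equation}
where $y^{l,r}\triangleq y-\sum_{r'\ne r}(\bv^{l,r'})^\top\bar\bw^{l,r'}$.

As in the original analysis, an observed edge has the same weights $\beta^{l,r}$ in Eqs.~\eqref{eq:score} and~\eqref{eq:update}. If an implementation refreshes them in between, Theorem~\ref{thm:main} and its proof apply verbatim, with $U_{t,e}$ in Eq.~\eqref{eq:covered} evaluated at the weights used in the update.

\section{Regret analysis}

Let $\calS_t^*$ be any set of $K$ seeds, such as an optimal set or the oracle's answer on $\sfP_t^*$. The scaled regret of a run is
\begin{equation}\label{eq:regret}
R_T^\eta\triangleq\sum_{t=1}^T r_t,\qquad
r_t\triangleq f(\calS_t^*,\sfP_t^*)-\frac1\eta f(\calS_t,\sfP_t^*).
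\end{equation}
We keep the three assumptions of \citet{ide2022}:
\begin{itemize}
\item[(A1)] $f(\calS_t,\sfP_t)-f(\calS_t,\sfP_t^*)\le B\sum_{e\in\calE_t}|p_{t,e}-p^*_{t,e}|$.
\item[(A2)] $f(\calS,\sfP)$ is nondecreasing in the entries of $\sfP$.
\item[(A3)] Every vector $\bv^{l,r}$ used in an update has norm at most $1$.
\end{itemize}
For $\alpha\ge1$, call round $t$ \emph{$\alpha$-covered} if
\begin{equation}\label{eq:covered}
p^*_{t,e}\le p_{t,e}\quad(e\in\calE),
\qquad\qquad
p_{t,e}-p^*_{t,e}\le\alpha U_{t,e}\quad(e\in\calE_t).
\end{equation}
With $\alpha=1$, these are the two inequalities that the original proof uses outside an event of probability $\delta$ \citep[Appendix~C.1]{ide2022}. Our main result is the following.

\begin{theorem}\label{thm:main}
Assume (A1)--(A3), and let $c\ge\sqrt K$ and $\alpha\ge1$. On every run of \TUCB,
\begin{equation}\label{eq:main}
\sum_{t\ \alpha\text{-covered}}r_t\ \le\ \frac{cB}{\eta}\,\alpha\Delta\,DR\sqrt{TK\Lambda}.
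\end{equation}
In particular, if all rounds are $1$-covered with probability at least $1-\delta$, then Eq.~\eqref{eq:claim} holds with probability at least $1-\delta$, even with $\Delta$ in place of $|\calV|$.
\end{theorem}

The whole proof is in Appendix~\ref{app:main}. The condition on $c$ is weaker than Eq.~\eqref{eq:c}, because $(1+\frac{TK}{d\sigma^2})^d\ge1+\sigma^{-2}$ gives $\Lambda\ge1$. The right side of Eq.~\eqref{eq:main} is deterministic, so the inequality survives the averaging over contexts and oracle randomness used in the original paper. Each uncovered round adds at most $|\calV|$ to the regret. A round in which a randomized oracle misses its guarantee can be counted as uncovered.

The words ``given the predictive distribution'' in the original theorem can also be read as the hypothesis that this distribution is correct. Once the observation noise is removed, it assigns to $u^*_{t,e}\triangleq(\tW,\tX)$ a Gaussian law with mean $\bar u$ and variance $\sum_{l,r}(\bv^{l,r})^\top\bSig_t^{l,r}\bv^{l,r}\le(U_{t,e}/c)^2$. A standard normal $Z$ has $\mathbb P(|Z|>c)\le\mathrm e^{-c^2/2}$, so this hypothesis implies
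\begin{equation}\label{eq:tail}
\mathbb P\big(|u^*_{t,e}-\bar u|>U_{t,e}\big)\le \mathrm e^{-c^2/2}\qquad\text{for all }t,e.
\end{equation}
The theorem holds under this reading too, with an explicit $\delta$.

\begin{corollary}\label{cor:pred}
Assume (A1)--(A3) and Eqs.~\eqref{eq:c} and~\eqref{eq:tail}, with $p^*_{t,e}=\proj(u^*_{t,e})$. Suppose that $\proj$ is the sigmoid, or that $\proj$ is any nondecreasing $1$-Lipschitz map and $DR\ge3$. Then Eq.~\eqref{eq:claim} holds with probability at least $1-\delta$, where $\delta=T|\calE|\,\mathrm e^{-c^2/2}$.
\end{corollary}

Appendix~\ref{app:pred} gives the derivation.

\section{Counterexamples}

This section shows that both corrections are needed. The constructions are in Appendix~\ref{app:counter}.

\subsection{Dependency on valid confidence bounds}

\begin{proposition}\label{prop:frozen}
Let $D=3$ and $K=\eta=1$, and start each $\bar\bw^{l,r}$ at the all-ones vector, as \citet{ide2022} suggest. There is a four-node instance with $\tW$ of rank one and $p^*_{t,e}=(\tW,\tX)$, satisfying (A1)--(A3) with $B=1$, such that $R_T^1\ge T-1$ on every run. This holds for all $R$, $\sigma$, $c$ and $\proj$.
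\end{proposition}

With equality in Eq.~\eqref{eq:c}, the right side of Eq.~\eqref{eq:claim} is $\mathcal O(\sqrt T\ln T)$. The unconditional claim therefore fails with probability one for large $T$. The reason is that $U_{t,e}$ can vanish when nothing has been learned. A variant in Appendix~\ref{app:frozen} shows that changing the initial means does not rescue the claim.

\subsection{Dependency on the scaling of the regret}

\citet{ide2022} write the regret of a round as $\frac1\eta[f(\calS_t^*,\sfP_t^*)-f(\calS_t,\sfP_t^*)]$, where $\calS_t^*$ is the oracle's answer on $\sfP_t^*$. This agrees with Eq.~\eqref{eq:regret} for $\eta=1$. For $\eta<1$ it cannot be controlled even with valid confidence bounds.

\begin{proposition}\label{prop:scale}
For each $\eta\in(0,1)$ there are an instance with $D=R=1$ satisfying (A1)--(A3) and an $\eta$-approximation oracle such that, for all $c\ge1$, every round is $1$-covered and has $f(\calS_t^*,\sfP_t^*)-f(\calS_t,\sfP_t^*)=1$.
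\end{proposition}

\section{Concluding remarks}

Where the confidence bounds of \TUCB\ are valid, its regret bound follows from one determinant and the Cauchy--Schwarz inequality. The argument needs no sample-wise recursion, no separate treatment of the modes, and no imported bandit lemma. It also accounts for all observed edges and for the fact that scores are fixed before a round begins. The original proof counts one sample per seed and lets the widths shrink within a round.

An unconditional guarantee requires changing the algorithm or restricting the instances. A natural question is whether an equally cheap confidence bound that retains the posterior second moments would provide one.

\appendix
\numberwithin{equation}{section}
\section*{Appendix}

\section{Derivation of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Relationship with a single covariance matrix}

Fix a run. Let $g_t\triangleq\sum_{e\in\calE_t}(p_{t,e}-p^*_{t,e})$ if round $t$ is $\alpha$-covered, and $g_t\triangleq0$ otherwise. In a covered round, (A2), the oracle guarantee and (A1) give
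\begin{equation}\label{eq:optimism}
\eta f(\calS_t^*,\sfP_t^*)\le\eta f(\calS_t^*,\sfP_t)\le f(\calS_t,\sfP_t)\le f(\calS_t,\sfP_t^*)+Bg_t,
\qquad\text{so}\qquad r_t\le\frac B\eta g_t.
\end{equation}

Put $n\triangleq DRd$ and $m\triangleq DRK\Delta$. Give each pair $(l,r)$ its own block of $d$ coordinates of $\mathbb R^n$, and regard $\bv^{l,r}$ as a vector in that block, padded with zeros. The update vectors of round $t$ then form a list $\calL_t$ of at most $m$ vectors in the unit ball. By Eq.~\eqref{eq:update}, the matrix
\[
\bSig_t\triangleq\Big(\sfI_n+\sigma^{-2}\sum_{\tau<t}\sum_{\bv\in\calL_\tau}\bv\bv^\top\Big)^{-1}
\]
is block diagonal, its blocks being the $\bSig_t^{l,r}$ padded with the identity. Hence $\sum_{e\in\calE_t}U_{t,e}=c\sum_{\bv\in\calL_t}\sqrt{\bv^\top\bSig_t\bv}$. Since probabilities lie in $[0,1]$, Eq.~\eqref{eq:covered} and Cauchy--Schwarz give
\begin{equation}\label{eq:two}
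0\le g_t\le K\Delta,\qquad\qquad g_t^2\le\alpha^2c^2m\sum_{\bv\in\calL_t}\bv^\top\bSig_t\bv .
\end{equation}

\subsection{Bounding the total error}

\begin{lemma}\label{lem:det}
If $s\ge1$ and $\alpha c\sqrt{ms}\ge K\Delta$, then
\[
\sum_{t=1}^Tg_t\le\alpha c\sqrt{Tmsn\,\frac{\ln\left(1+\frac{Tm}{sn\sigma^2}\right)}{\ln(1+\sigma^{-2})}}.
\]
\end{lemma}

\begin{proof}
Define
\[
\rho_t\triangleq\frac{g_t^2}{\alpha^2c^2ms}\in[0,1],\qquad
\sfA_t\triangleq\sfI_n+\frac1{s\sigma^2}\sum_{\tau<t}\sum_{\bv\in\calL_\tau}\bv\bv^\top,\qquad
\sfH_t\triangleq\sfA_t^{-1/2}(\sfA_{t+1}-\sfA_t)\sfA_t^{-1/2}.
\]
Since $s\ge1$, we have $\sfA_t^{-1}\succeq\bSig_t$. Thus Eq.~\eqref{eq:two} gives
$\Tr\sfH_t=\frac1{s\sigma^2}\sum_{\bv\in\calL_t}\bv^\top\sfA_t^{-1}\bv\ge\sigma^{-2}\rho_t$, and
\[
(1+\sigma^{-2})^{\rho_t}\le1+\sigma^{-2}\rho_t\le1+\Tr\sfH_t\le\det(\sfI_n+\sfH_t)=\frac{\det\sfA_{t+1}}{\det\sfA_t}.
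\]
The first step is Bernoulli's inequality. The third is $1+\sum_i\lambda_i\le\prod_i(1+\lambda_i)$ for the eigenvalues $\lambda_i\ge0$ of $\sfH_t$. Multiplying over $t$ and applying the AM--GM inequality to the eigenvalues of $\sfA_{T+1}$, we get
\[
(1+\sigma^{-2})^{\sum_t\rho_t}\le\det\sfA_{T+1}\le\Big(\frac{\Tr\sfA_{T+1}}n\Big)^n\le\Big(1+\frac{Tm}{sn\sigma^2}\Big)^n .
\]
Now take logarithms and use $(\sum_tg_t)^2\le T\sum_tg_t^2=\alpha^2c^2Tms\sum_t\rho_t$.
\end{proof}

Take $s=\Delta$, which is allowed because $\alpha c\sqrt{ms}=\alpha c\Delta\sqrt{KDR}\ge K\Delta$. Then $m/(sn)=K/d$ and $msn=(\Delta DR)^2Kd$, so the lemma reads $\sum_tg_t\le\alpha c\Delta DR\sqrt{TK\Lambda}$. Together with Eq.~\eqref{eq:optimism}, this proves Theorem~\ref{thm:main}. \qed

\section{Derivation of Corollary~\ref{cor:pred}}\label{app:pred}

By a union bound, with probability at least $1-\delta$ we have $u^*_{t,e}\le\bar u+U_{t,e}\le u^*_{t,e}+2U_{t,e}$ for all $t,e$. The sigmoid is increasing and $\frac14$-Lipschitz, so for the sigmoid every round is then $1$-covered and Theorem~\ref{thm:main} applies.

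For a nondecreasing $1$-Lipschitz map, every round is $2$-covered, and Theorem~\ref{thm:main} gives Eq.~\eqref{eq:claim} with $2\Delta$ in place of $|\calV|$. The remaining calculation only lowers $2\Delta$ to $\Delta+1\le|\calV|$. By Eq.~\eqref{eq:optimism}, it suffices to show
\begin{equation}\label{eq:goal}
\sum_tg_t\le c(\Delta+1)DR\sqrt{TK\Lambda}.
\end{equation}
Write $x\triangleq TK/(d\sigma^2)$.

\emph{Case $\ln(1+x)\le6$.} Since $x/\ln(1+x)$ is increasing, it is at most $(\mathrm e^6-1)/6<81$. Using $\ln(1+\sigma^{-2})\le\sigma^{-2}$ and $\Lambda\ge1$, we get
\[
T\le d\sigma^2x\le81\,d\sigma^2\ln(1+x)\le81\Lambda\le81\Lambda^2 .
\]
Therefore $\sum_tg_t\le K\Delta T\le9K\Delta\Lambda\sqrt T\le c\Delta DR\sqrt{TK\Lambda}$, by Eq.~\eqref{eq:c} and $DR\ge3$.

\emph{Case $\ln(1+x)>6$.} Let $k\triangleq\min(\Delta,6)$ and apply Lemma~\ref{lem:det} with $\alpha=2$ and $s=\Delta/k\ge1$. This is allowed because $2c\sqrt{ms}=2c\Delta\sqrt{KDR/k}\ge K\Delta$. Since $\ln(1+kx)\le\ln k+\ln(1+x)\le(1+\frac{\ln k}6)\ln(1+x)$, we obtain
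\[
\sum_tg_t\le cDR\sqrt{FTK\Lambda},\qquad F\triangleq\frac{4\Delta^2}k\Big(1+\frac{\ln k}6\Big).
\]
If $\Delta\ge6$, then $F<0.87\Delta^2$. If $\Delta\le5$, then $k=\Delta$, and $F\le(\Delta+1)^2$ is equivalent to $\frac23\Delta\ln\Delta\le(\Delta-1)^2$. This holds for $\Delta=1$, and for $\Delta=2$ because $\frac43\ln2<1$. For $\Delta\ge3$, both $\frac23\Delta$ and $\ln\Delta$ are at most $\Delta-1$. This proves Eq.~\eqref{eq:goal}. \qed

\section{Derivation of the counterexamples}\label{app:counter}

Both graphs are disjoint unions of stars with edges directed away from the centers, and $K=1$. Then $f(\{i\},\sfP)$ is the sum of the entries of $\sfP$ on the edges leaving $i$, so (A1) holds with $B=1$ and (A2) holds. The contexts are the same in all rounds. We write $\bm e_j$ for the $j$-th coordinate vector.

\subsection{Proof of Proposition~\ref{prop:frozen}}\label{app:frozen}

Take the edges $1\to1'$ and $2\to2'$. Edge $i\to i'$ has context $\bx_i\circ\bx_{i'}\circ z$, where
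\[
\bx_1=\bx_{1'}=(1,0,-1)^\top,\qquad \bx_2=\bx_{2'}=(0,1,-1)^\top,\qquad z=1\in\mathbb R^1 .
\]
The oracle returns whichever of $1,2$ has the larger score, and a fixed one of them on a tie. By symmetry we may suppose that this is $1$. Let $\tW=\bm e_2\circ\bm e_2\circ1$, so that the two true probabilities are $0$ and $1$.

All user features are orthogonal to the all-ones vector $\bm1$. As long as every $\bar\bw^{1,r}$ and $\bar\bw^{2,r}$ is a multiple of $\bm1$, we have $\bphi_1^\top\bar\bw^{1,r}=\bphi_2^\top\bar\bw^{2,r}=0$ on both edges. Each $\beta^{l,r}$ contains at least one of these two factors, so all $\bv^{l,r}$ vanish. The update~\eqref{eq:update} then leaves $\bSig^{l,r}$ and $\bm b^{l,r}=\bm0$ unchanged and sets $\bar\bw^{l,r}=\bm0$, again a multiple of $\bm1$. This is so in whatever order, and however often, the updates are made.

By induction, all $\bv^{l,r}$ vanish throughout the run. Hence (A3) holds and both edges always have score $\proj(0)$. Even if arbitrary scores are used in the first round, the oracle selects node $1$ in every later round, each time with regret $1$. \qed

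\paragraph{Other initial means}
Let $R=1$ and fix any initial means and any $\varepsilon\in(0,1)$. Take $z>0$ small enough for (A3) to hold on the first sample, which is possible because each $\bv^{l,1}$ is linear in $z$. Let $\tW=\bm e_2\circ\bm e_2\circ(\varepsilon/z)$, so that the true probabilities are $0$ and $\varepsilon$. With probability at least $1-\varepsilon$ the first response is $0$, and Eq.~\eqref{eq:update} sets all means to zero. On these runs the argument above applies from then on, so (A3) holds throughout and $R_T^1\ge\varepsilon(T-1)$.

\subsection{Proof of Proposition~\ref{prop:scale}}

Choose an integer $k$ with $k/(k+1)\ge\eta$. Take three stars with centers $1,2,3$ and with $k+1$, $k$ and $1$ leaves, respectively. The feature of an edge is that of its center, with $\bx_1=\bx_2=\bm e_1$ and $\bx_3=\bm e_2$ in $\mathbb R^2$, so (A3) holds. Let $\bw=\bm e_1$. The true probabilities are then $1$ on the first two stars and $0$ on the third. Use $\sigma=1$, clipping, and initial mean $\bm0$.

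The oracle returns node $2$ if the edge of the third star has a positive entry and node $2$ attains at least $\eta$ times the optimum. Otherwise it returns an optimal node. This is an $\eta$-approximation oracle, and it returns node $1$ on $\sfP^*_t$.

Suppose that only node $2$ has been selected so far, giving $N\ge0$ samples. The scores before clipping are $\frac N{N+1}+\frac c{\sqrt{N+1}}\ge1$ on the first two stars and $c\ge1$ on the third. All entries of $\sfP_t$ thus equal $1$, and node $2$ is selected again. The round is $1$-covered, since $p_{t,e}=p^*_{t,e}$ on $\calE_t$, and the difference in rewards is $(k+1)-k=1$. \qed

\end{document}
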